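# When Can Correlated Parameters Replace Mutual Excitation? Green Matrices and the Total Counts of Hawkes Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Large user-item event models avoid a multivariate Hawkes process by running one process per pair and correlating the parameters. We determine which patterns of mutual excitation this substitute can reproduce exactly, at the level of the total counts of completed cascades. The question is equivalent to asking when the total progeny of a subcritical multitype Poisson branching process, with Poisson ancestors, is a Poisson mixture. For a nonsingular branching matrix, this happens for some positive base intensities if and only if the matrix is the Green matrix of a killed Markov chain. Singular examples arise only by randomly splitting streams and adding Poisson streams. Our sufficient condition on the base intensities depends on a local rank of the chain's jump rates, and not on the dimension. We also classify the models that can be reproduced at arbitrarily low event rates. Finally, on a compact connected feature space, with a continuous kernel and a continuous positive base intensity, the event locations form a Cox process only when the kernel is a constant multiple of the base intensity.**

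***Index Terms*—Hawkes Process; Poisson Mixture; Green Matrix; Kernel Smoothing**

## I. Introduction

Dependence between user-item event streams is usually modeled in one of two ways. A multivariate Hawkes process (MHP) lets an event in one stream trigger events in the others [1], [2]. With $m$ users and $n$ items it has $N=mn$ streams and an $N\times N$ branching matrix, which is rarely affordable. The alternative keeps the streams conditionally independent and ties their parameters together, as in low-rank Hawkes models [3] and Poisson factorization [4]. Shang and Sun [5] proposed their local low-rank Hawkes process expressly as a substitute for the MHP. In their model each pair excites only itself, and kernel smoothing of the parameters supplies all dependence between pairs.

This design raises the question of what the substitution loses. To separate that question from any particular parametrization, we allow the parameters an arbitrary joint distribution. We ask only that the substitute reproduce the joint law of the total counts, taken after all cascades have ended. A failure at this level is also a failure for the timestamps. For one stream, the total count is always a Poisson mixture [6]. We know of no earlier characterization for two or more streams.

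In this paper we answer the question for subcritical linear Hawkes processes with positive base intensities. Let $A$ be the branching matrix, and let $\mu$ be the vector of expected numbers of spontaneous events. If $A$ is nonsingular, the counts can be reproduced only when $A$ is the Green matrix of a killed Markov chain and $A^{-1}\mu\ge0$. Conversely, for a Green matrix they can be reproduced whenever every entry of $A^{-1}\mu$ is at least $3r/2$, where $r$ is a local rank of the jump rates. Singular matrices reduce to this case (Theorem 1). Thus correlated parameters can imitate excitation only if it spreads like a random walk, and they can imitate all such excitation at suitable base intensities.

We also settle two limiting regimes. The counts can be reproduced at arbitrarily low rates exactly when the necessary conditions hold and, after equivalent streams are merged, each stream triggers at most one other (Theorem 2). On a compact connected feature space with continuous parameters, only a trivial kernel can be reproduced (Theorem 3). One consequence is that mutual excitation through a product of nonsingular, nondiagonal user and item kernels can never be reproduced.

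The positive results concern total counts. They do not cover timestamps, or windows that cut cascades short.

## II. Related Work

The distinction between true and apparent contagion goes back at least to Feller [7]. The total count of a univariate Hawkes process has the generalized Poisson law. Joe and Zhu [6] proved that this law is a Poisson mixture, and Pakes [8] studied its mixing law through the Lambert function. These are the closest earlier results, and the mixture property is the case $N=1$ of Theorem 1. The multivariate probabilities come from Good's extension of Lagrange inversion [9].

For timestamps, Hawkes [1] matched the second-order properties of a self-exciting process with those of a Cox process. Petrillo [10] recently showed that a stationary univariate Hawkes process with a continuous kernel is Cox exactly when the kernel is exponential or zero. Jung and Lee [11] study cross-excitation that common signals create in the best affine predictor. Our setting has no time order and allows arbitrary feedback between streams. It also includes spatial Hawkes processes [12].

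Green matrices, or potential matrices, are treated in [13]. They also characterize, up to scaling, the Gaussian vectors with infinitely divisible squares [14]. Our lower bound on the event rate resembles Gindikin's restriction on Wishart shape parameters [15]. The contour in Lemma 4 is of the steepest-descent type used for stable densities [16].

## III. Model

### A. Background on Hawkes Processes

There are $N$ streams, started with empty histories. Stream $i$ has conditional intensity
$$\eta_i\mathbf 1\{0\le t\le T\}+\sum_j\ \sum_{\text{events } t'<t\text{ of stream } j}A_{ij}\,\phi_{ij}(t-t'),$$
where $\eta_i>0$, $A_{ij}\ge0$, and each $\phi_{ij}$ is a probability density. The process is *subcritical* if $A$ has spectral radius below one. Put $\mu=T\eta$, and let $Y_i$ be the total number of events in stream $i$.

In the cluster representation [17], stream $i$ has a Poisson($\mu_i$) number of ancestors. Each event of type $j$ has a Poisson($A_{ij}$) number of children of type $i$, and all these numbers are independent. The law of $Y$ therefore depends only on $(A,\mu)$.

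### B. Correlated Parameters

A *correlated-parameter model* first draws base intensities and subcritical self-excitation coefficients from an arbitrary joint law. It then runs $N$ independent univariate Hawkes processes. The model of [5], with any prior on subcritical parameter matrices, is an example. We call a subcritical pair $(A,\mu)$ *replaceable* if some such model has the same law of total counts.

Univariate totals are Poisson mixtures [6], and zero self-excitation is allowed. Hence $(A,\mu)$ is replaceable exactly when there is a random vector $\Lambda\ge0$ with
$$\mathbb P(Y=a)=\mathbb E\prod_i e^{-\Lambda_i}\Lambda_i^{a_i}/a_i!\qquad(a\in\mathbb N^N).\tag{1}$$

### C. Green Matrices and Splitting

A nonnegative nonsingular matrix $B$ is a *Green matrix* if $L=B^{-1}$ satisfies
$$c_{ij}:=-L_{ij}\ge0\quad(i\ne j),\qquad \kappa_j:=\sum_iL_{ij}\ge0 .\tag{2}$$
Consider the chain that jumps from $j$ to $i$ at rate $c_{ij}$ and is killed at rate $\kappa_j$. Then $B_{ij}$ is its expected time at $i$ when started from $j$.

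We use the following standard facts [13]. We have $\det B>0$, and $B_{ij}>0$ exactly when $i$ is reachable from $j$. Every principal submatrix $B_{JJ}$ is Green. The matrix $B_{JJ}^{-1}B_{JJ^c}$ consists of hitting probabilities, so
$$\nu\ge0\quad\Longrightarrow\quad B_{JJ}^{-1}(B\nu)_J\ge\nu_J .\tag{3}$$

The *local rank* $r(B)$ is the least $r$ for which we can write
$$c_{ij}=\sum_kp_{ki}q_{kj}\qquad(i\neq j)\tag{4}$$
with nonnegative vectors $p_k,q_k$, such that each state lies in the support of at most $r$ of the $p_k$ and at most $r$ of the $q_k$. It is at most the largest in-degree of the chain, and it equals one for a complete graph with equal rates.

Finally, $(A,\mu)$ is a *splitting* of $(B,\bar\mu)$ if the following holds. After deleting some streams whose rows and columns in $A$ vanish, the others form classes $C(i)$ such that
$$A_{ij}=\pi_iB_{C(i)C(j)},\qquad \pi_i=\mu_i/\bar\mu_{C(i)},\qquad\bar\mu_C=\sum_{i\in C}\mu_i .\tag{5}$$
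The deleted streams are independent Poisson. The others arise by running $(B,\bar\mu)$ and labeling each event at random within its class. We allow $B$ to be empty. If $A$ is nonsingular, its only description as a splitting has $B=A$.

## IV. Characterization

We first turn (1) into a moment problem and extend the moments to real exponents. Convexity then gives the necessary conditions, and a factorization gives the sufficient ones.

### A. The Moment Problem

For $a\in\mathbb N^N$, put $\lambda=\mu+Aa$. Consider rooted forests on a labeled set with $a_i$ vertices of type $i$. A root of type $i$ has weight $\mu_i$, and a child of type $i$ with a parent of type $j$ has weight $A_{ij}$. Let $M(a)$ be the sum, over forests, of the product of these weights. Good's formula [9] for a subcritical process reads
$$\mathbb P(Y=a)=\frac{e^{-\sum_i\lambda_i}M(a)}{\prod_i a_i!},\qquad M(a)=\det\big(I-\operatorname{diag}(a_i/\lambda_i)A\big)\prod_i\lambda_i^{a_i}.\tag{6}$$
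The second identity holds for every $A\ge0$. Indeed, let $U$ be the vertex-by-type indicator matrix. The matrix-tree theorem gives $M(a)=\det(\operatorname{diag}(U\lambda)-UAU^\top)$, and Sylvester's determinant identity gives (6).

For any $A\ge0$ and $\mu>0$, call $(A,\mu)$ *representable* if some random vector $X\ge0$ satisfies $\mathbb EX^a=M(a)$ for all $a\in\mathbb N^N$. Here $X^a=\prod_iX_i^{a_i}$.

**Lemma 1.** *A subcritical pair is replaceable if and only if it is representable. Representability passes to principal subsystems $(A_{JJ},\mu_J)$. A splitting of $(B,\bar\mu)$ is representable if and only if $(B,\bar\mu)$ is.*

*Proof.* Let $s_j=\sum_iA_{ij}$. By (6), equation (1) is equivalent to
$$\mathbb E\Big[e^{\sum_i(\mu_i-\Lambda_i)}\prod_j(e^{s_j}\Lambda_j)^{a_j}\Big]=M(a).$$
Thus reweighting and rescaling $\Lambda$ gives $X$. Reversing these operations gives a positive measure satisfying (1). Summing over $a$ shows that its mass is one.

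For subsystems, set $a_i=0$ outside $J$. For a splitting, the forest sum factors as
$$M_{A,\mu}(a)=M_{B,\bar\mu}(\bar a)\prod_{i\text{ deleted}}\mu_i^{a_i}\prod_{i\text{ kept}}\pi_i^{a_i},$$
where $\bar a$ contains the class totals. In one direction, take $X_i=\pi_i\bar X_{C(i)}$ for kept streams and $X_i=\mu_i$ for deleted ones. In the other, take $\bar X_C=X_i/\pi_i$ for one $i\in C$. □

### B. Real Exponents

Call $f$ a *Laplace function* on an open convex set if $f(x)=\int e^{\langle x,w\rangle}\sigma(dw)<\infty$ there, for a positive measure $\sigma$. We use three properties.

- **(L1)** The class contains exponentials of affine functions. It is closed under positive sums, products, affine substitutions, and second derivatives in a fixed direction.
- **(L2)** A finite pointwise limit of Laplace functions is a Laplace function, provided each point of its open convex domain eventually lies in their domains. Indeed, bounds at neighboring points give tightness and uniform integrability of the tilted measures.
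- **(L3)** A nonzero Laplace function is positive and log-convex. By Fatou's lemma, it cannot tend to zero at a finite boundary point.

**Lemma 2.** *The pair $(A,\mu)$ is representable if and only if the expression $M$ in (6) is a Laplace function on $\Omega=\{a\in\mathbb R^N:\mu+Aa>0\}$. In that case $X>0$ almost surely, and $\mathbb EX^a=M(a)$ on $\Omega$.*

*Proof.* If $M$ is a Laplace function, its measure has mass $M(0)=1$, and we take $X_i=e^{w_i}$.

Conversely, suppose $X$ exists. We first extend the moment identity to $[1,\infty)^N$, one coordinate at a time. Fix the other coordinates, and let $a_k=z=x+\mathrm iy$ with $x\ge1$.

We have $\mathbb EX_k^n\le(\mu_k+nA_{kk})^n$ for integers $n$, so Cauchy–Schwarz gives $|\mathbb EX^a|\le(Cx)^x$. Also $\operatorname{Re}\lambda_i\ge\mu_i$ and $y\arg\lambda_k\ge0$, so $|M(a)|\le C^x|z|^{x+C}$. Stirling's formula now gives
$$\left|\frac{\mathbb EX^a-M(a)}{\Gamma(z+1)}\right|\le C_1^x|z|^{C_1}e^{\pi|y|/2}.$$
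Carlson's theorem [18] says that an analytic function of exponential type on this half-plane is zero if it vanishes at the positive integers and has type below $\pi$ on the boundary line. This proves the identity for real $a_k\ge1$.

Let $\sigma$ be the law of $\log X$ restricted to $\{X>0\}$. Its transform equals $M$ on $(1,\infty)^N$, and $M$ is real-analytic on $\Omega$. For the Laplace transform of a positive measure on $\mathbb R$, every finite endpoint of the interval of convergence is a singularity [19]. Applying this along lines through a point of $(1,\infty)^N$ shows that the transform converges and equals $M$ throughout $\Omega$. At $a=0$ we obtain $\mathbb P(X>0)=1$. □

For a nonsingular matrix $B$, we can use $\lambda\in(0,\infty)^d$ as the variable. Put $L=B^{-1}$ and $\nu=L\mu$, and define $c_{ij},\kappa_j$ as in (2), without assuming their signs. Then $a=L\lambda-\nu$, and (6) becomes
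$$M=\det B\cdot D(\lambda)\,e^{F(\lambda)}\prod_i\lambda_i^{-1-\nu_i},\tag{7}$$
where
$$F(\lambda)=\sum_{i,j}L_{ij}\lambda_j\log\lambda_i=\sum_j\kappa_j\lambda_j\log\lambda_j+\sum_{i\ne j}c_{ij}\lambda_j\log\frac{\lambda_j}{\lambda_i}.\tag{8}$$
Here $D(\lambda)=\det(L\operatorname{diag}\lambda-\operatorname{diag}a)$ is the determinant whose $i$-th row is
$$\nu_ie_i+\sum_{j\ne i}c_{ij}\lambda_j(e_i-e_j).\tag{9}$$
By the matrix-tree theorem, $D$ is a sum over rooted forests on the $d$ states. A root $i$ has weight $\nu_i$, and a child $i$ of $j$ has weight $c_{ij}\lambda_j$.

### C. Building Blocks

**Lemma 3.** *For positive arguments, the following are Laplace functions:*

1. *$x^{-\gamma}$ and $x^{\gamma x}$, for each $\gamma\ge0$;*
2. *$(z/y)^z\,y^{-1/2}$ and $(z+\frac12)(z/y)^z\,y^{-3/2}$, jointly in $(z,y)$;*
3. *$\frac{x_1}{S}\,S^{-S}\prod_jx_j^{x_j-1}$, where $S=\sum_jx_j$.*

*Proof.* Binet's formula and its half-integer version read
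$$\frac{\Gamma(x)}{x^x}=\sqrt{\frac{2\pi}{x}}\,e^{-x}\exp\int_0^\infty\Big(\frac12\coth\frac t2-\frac1t\Big)\frac{e^{-xt}}t\,dt,$$
$$g(x):=\frac{x^x}{\Gamma(x+\frac12)}=\frac{e^x}{\sqrt{2\pi}}\exp\int_0^\infty\Big(\frac1t-\frac1{2\sinh(t/2)}\Big)\frac{e^{-xt}}t\,dt .$$
Both integrands are nonnegative, and negative powers are Laplace functions by the gamma integral. Expanding the exponentials shows that both displayed functions are Laplace functions. So is $x^x=g(x)\Gamma(x+\frac12)$, and rescaling gives item 1.

The functions in item 2 equal $g(z)\int_0^\infty s^{z\mp1/2}e^{-ys}\,ds$. The function in item 3 equals
$$\prod_j\Big[g(x_j)\frac{\Gamma(x_j+\frac12)}{\Gamma(x_j+1)}\Big]\cdot\frac{\Gamma(x_1+1)\prod_{j>1}\Gamma(x_j)}{\Gamma(S+1)}\cdot\frac{\Gamma(S)}{S^S}.$$
The gamma ratios in brackets are multiples of beta integrals, and the middle factor is a Dirichlet integral. All factors are therefore Laplace functions. □

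### D. The Main Theorem

**Theorem 1.** *Let $A\ge0$ and $\mu>0$.*

*(a) If $(A,\mu)$ is representable, it is a splitting of a pair $(B,\bar\mu)$ in which $B$ is Green and $B^{-1}\bar\mu\ge0$.*

*(b) A splitting of $(B,\bar\mu)$ is representable if $B$ is Green and every entry of $B^{-1}\bar\mu$ is at least $\frac32r(B)$.*

*In particular, a nonsingular subcritical $A$ is replaceable for some $\mu>0$ if and only if it is a Green matrix.*

*Proof.* We prove (a) in three steps and (b) in a fourth.

*Step 1: reduction to a nonsingular matrix.* Let $v\in\ker A$ and $a\in\Omega$. The vector $\lambda$ is constant on the line $a+tv$, so
$$M(a+tv)=P(t)\exp\Big(t\sum_iv_i\log\lambda_i(a)\Big)$$
for a polynomial $P$. By (L3), $P$ is positive and $\log P$ is convex on $\mathbb R$. Since $\log P(t)=O(\log|t|)$, the polynomial is constant. Hence $\langle v,\log X\rangle$ is almost surely equal to $\sum_iv_i\log\lambda_i(a)$, and this sum cannot depend on $a$.

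Group the nonzero rows of $A$ into $d$ classes according to the linear forms $\varphi_i(a)=(Aa)_i/\mu_i$. We have shown that
$$\sum_C\Big(\sum_{i\in C}v_i\Big)\log(1+\varphi_C(a))=0\qquad(a\in\Omega).$$
Restrict this identity to a line through zero on which the $\varphi_C$ are distinct and nonzero. Its Taylor coefficients form a Vandermonde system, so $\sum_{i\in C}v_i=0$ for every class.

The row space of $A$ therefore contains the $d$ class indicators. It is also spanned by the $d$ forms $\varphi_C$, so both families are bases. Thus the rows of $A$ are constant on each class and vanish outside the classes. This is (5) with $B$ nonsingular. By Lemma 1, $(B,\bar\mu)$ is representable. From now on we write $\mu$ for $\bar\mu$.

*Step 2: $B$ is Green.* Regard $M$ as a function of $\lambda$. By (7) and (8),
$$t^{-1}\log M(t\lambda)-(\log t)\sum_j\kappa_j\lambda_j\longrightarrow F(\lambda)\qquad(t\to\infty).$$
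The left side is convex in $\lambda$, so $F$ is convex. Now
$$\partial_i^2F=\frac{L_{ii}}{\lambda_i}+\sum_{j\ne i}\frac{c_{ij}\lambda_j}{\lambda_i^2},\qquad\frac{d^2}{dt^2}F(t\lambda)\Big|_{t=1}=\sum_j\kappa_j\lambda_j .$$
Both expressions are nonnegative for all $\lambda>0$. Letting $\lambda_j\to\infty$ gives $c_{ij}\ge0$ and $\kappa_j\ge0$.

*Step 3: $\nu\ge0$.* For a small positive vector $\gamma$, the pair $(\operatorname{diag}(\gamma)B,\operatorname{diag}(\gamma)\mu)$ is subcritical. Its probabilities (6) sum to one, which says
$$\mathbb E\exp\Big(\sum_jX_j\gamma_je^{-(B^\top\gamma)_j}\Big)=e^{\langle\gamma,\mu\rangle}.$$
In particular, $X$ has an exponential moment. Both sides are then analytic on a connected neighborhood of $\{\gamma\le0\}$, so the identity holds there.

Differentiate in $\gamma$ at $\gamma=-t\mathbf 1$. This gives $(I+tB)b=\mu$, where $b_j$ is $e^{-(B^\top\gamma)_j}$ times the tilted mean of $X_j$. Thus $b\ge0$. As $t\to\infty$, we have $tb=(B+I/t)^{-1}\mu\to\nu$. This proves (a).

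*Step 4: sufficiency.* Let $r=r(B)$. By Lemmas 1 and 2, it suffices to show that (7) is a Laplace function. In (4), discard zero terms and normalize each $p_k$ to have sum one. Put
$$x_{kj}=q_{kj}\lambda_j,\qquad S_k=\sum_jx_{kj},\qquad z_{ki}=p_{ki}S_k .$$
Below, indices run only over the relevant supports. Terms with $i=j$ contribute nothing to the last sum in (8) or to (9), so we may include them. Up to the exponential of a linear function,
$$e^F=\prod_j\lambda_j^{\kappa_j\lambda_j}\prod_k\Big[S_k^{-S_k}\prod_jx_{kj}^{x_{kj}}\prod_i(z_{ki}/\lambda_i)^{z_{ki}}\Big].\tag{10}$$

Row (9) equals $\nu_ie_i+\sum_kz_{ki}(e_i-u_k)$, where $u_k=\sum_j(x_{kj}/S_k)e_j$. Each $u_k$ enters the matrix through a rank-one term, so the determinant is affine in $u_k$. Hence $D$ is an average over choices $(j_k)$, with weights $\prod_kx_{kj_k}/S_k$, of the determinants in which $u_k$ is replaced by $e_{j_k}$. Write their rows as
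$$\Big[\nu_ie_i-\tfrac12\sum_{k:\,p_{ki}>0}(e_i-e_{j_k})\Big]+\sum_{k:\,p_{ki}>0}\big(z_{ki}+\tfrac12\big)(e_i-e_{j_k}).$$

Since $\nu_i\ge r$, the $i$-th coordinate of the bracketed vector is at least the sum of the absolute values of its other coordinates. The same is true of $e_i-e_{j_k}$. A matrix with such rows has nonnegative determinant. Expanding by rows, we find that $D$ is a nonnegative combination of terms of the following form: $\prod_kx_{kj_k}/S_k$, multiplied by at most one factor $z_{ki}+\frac12$ for each $i$.

Multiply one such term by (10), and distribute the factor $\lambda_i^{-1-\nu_i}$ of (7) as follows:

- give $\lambda_i^{-1}$ to each factor $x_{ki}^{x_{ki}}$;
- give $\lambda_i^{-1/2}$ to each factor $(z_{ki}/\lambda_i)^{z_{ki}}$;
- give one further $\lambda_i^{-1}$ to the factor $z_{ki}+\frac12$, if it is present.

This uses an exponent of at most $1+3r/2\le1+\nu_i$, so the remaining power of $\lambda_i$ is nonpositive. Up to a positive constant, the result is a product of functions from Lemma 3 evaluated at linear functions of $\lambda$. This proves (b).

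For the last assertion, apply (a), and apply (b) with $\mu=A\nu$ for a large positive $\nu$. □

Suppose, for instance, that $A$ is nonsingular and subcritical and that $A^{-1}\eta$ has no zero entry. Then $(A,T\eta)$ is either replaceable for all large $T$ or replaceable for no $T$. The first case occurs exactly when $A$ is Green and $A^{-1}\eta>0$.

## V. The Sparse Regime

Most user-item pairs have very few events, so we next let $T$ tend to zero. This requires one more building block.

**Lemma 4.** *For $c>0$ and $c'\ge0$, the function $f(x,y)=y^{-1}(x/y)^{cx-c'y}$ is a Laplace function on $(0,\infty)^2$.*

*Proof.* For fixed $y$, it is a Laplace function of $x$ by Lemma 3, and it decays exponentially on vertical lines. Laplace inversion, with $x=yz$, gives $f(x,y)=\int_{\mathbb R} e^{-xw}p(w,y)\,dw$, where
$$p(w,y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1}e^{y\psi_w(z)}dz,\qquad\psi_w(z)=wz+(cz-c')\log z .$$

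For $|\theta|<\pi$, let $\rho(\theta)>0$ be the unique solution of
$$w+c\log\rho-c'/\rho=-c\,\omega(\theta),\qquad\omega(\theta)=\theta\cot\theta+\log\frac{\theta}{\sin\theta}.$$
Direct substitution shows that $\psi_w$ is real on the curve $z(\theta)=\rho(\theta)\,\theta e^{\mathrm i\theta}/\sin\theta$. On $(0,\pi)$ we have $\omega'=1/\theta-\theta/\sin^2\theta<0$. Hence $\rho$ increases there, and so does $\operatorname{Im}z(\theta)=\theta\rho(\theta)$. Also $|z(\theta)|\to\infty$ as $\theta\to\pi$.

In the cut plane, $\operatorname{Re}\psi_w(z)\le-c|z|/2$ when $\operatorname{Re}z\le1$ and $|z|$ is large. We can therefore move the contour to this curve. By conjugate symmetry,
$$p(w,y)=\frac1\pi\int_0^\pi e^{y\psi_w(z(\theta))}\,d\operatorname{Im}z(\theta).$$
The curve does not depend on $y$. Thus $f$ is a positive mixture of exponentials of linear functions of $(x,y)$. □

**Theorem 2.** *Let $A\ge0$ be subcritical and let $\eta>0$. The following are equivalent.*

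1. *$(A,T\eta)$ is replaceable for every $T>0$.*
2. *It is replaceable along a sequence $T\to0$.*
3. *$(A,\eta)$ is a splitting of $(B,\bar\eta)$, where $B$ is Green, $B^{-1}\bar\eta\ge0$, and every column of $B$ has at most one nonzero off-diagonal entry.*

*Proof.* Item 1 implies item 2. Assume item 2. Theorem 1 gives everything in item 3 except the condition on columns. The classes found in its Step 1 do not depend on $T$.

Suppose that some state reaches two others, and put $\nu^0=B^{-1}\bar\eta$. Since $B\nu^0>0$, that state is reachable from a state with $\nu^0_j>0$, which then also reaches two others. By Lemma 1 and (3), we may restrict to three states, where state 1 reaches states 2 and 3 and $\nu_1^0>0$.

Divide (7) by $T$ and let $T\to0$. By (L2),
$$f(\lambda)=\frac{Q(\lambda)\,e^{F(\lambda)}}{\lambda_1\lambda_2\lambda_3}$$
is a Laplace function, where $Q$ is the part of the forest sum with one root. This is a quadratic form with nonnegative coefficients. Its $\lambda_1^2$ coefficient is $\nu_1^0c_{21}c_{31}$, and its $\lambda_1\lambda_2$ coefficient is at least $\nu_1^0c_{21}c_{32}$.

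If $c_{21}c_{31}>0$, then as $\varepsilon\to0$,
$$\varepsilon^{2+(c_{21}+c_{31})x}f(x,\varepsilon,\varepsilon)\longrightarrow\nu^0_1c_{21}c_{31}\,x^{1+L_{11}x}.$$
The limit is a nonzero Laplace function that tends to zero as $x\downarrow0$. This contradicts (L3).

Otherwise, after relabeling, $c_{31}=0$ and $c_{21}c_{32}>0$. Then
$$\varepsilon^{2+c_{21}x}f(x,\varepsilon y,\varepsilon^2)\longrightarrow C\,x^{L_{11}x}y^{-c_{21}x}$$
with $C>0$. The second derivative of the limit in $y$, at $y=1$, is the Laplace function $Cc_{21}x(c_{21}x+1)x^{L_{11}x}$. This again contradicts (L3), and item 3 follows.

Now assume item 3, and write $T\bar\eta=\sum_j\nu_jBe_j$. The count vector is a sum of independent count vectors with ancestor means $\nu_jBe_j$. Sums of independent Poisson mixtures are Poisson mixtures, so it suffices to treat one $j$ with $\nu_j>0$.

That process lives on the states reachable from $j$, of which there are at most two. One state is covered by Theorem 1(b) with $r=0$. With two states, we have $\nu=(\nu_1,0)$ and $D=\nu_1c_{21}\lambda_1$. Then (7) is a positive multiple of
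$$\lambda_1^{-\nu_1}\lambda_1^{\kappa_1\lambda_1}\lambda_2^{\kappa_2\lambda_2}\cdot\lambda_2^{-1}(\lambda_1/\lambda_2)^{c_{21}\lambda_1-c_{12}\lambda_2}.$$
This is a Laplace function by Lemmas 3 and 4. □

In particular, for two streams the conditions in Theorem 1(a) are both necessary and sufficient.

## VI. Smoothing Kernels

We now apply the characterization to excitation between similar streams.

### A. Strongly Coupled Streams

**Lemma 5.** *Consider a sequence of representable pairs $(B,\mu)$, with $B$ nonsingular and of fixed size $d$. If $B\to\beta\mathbf 1\mathbf 1^\top$ and $\mu\to\mu_0\mathbf 1$, where $\beta,\mu_0>0$, then $d\le3+2\mu_0/\beta$.*

*Proof.* Assume $d\ge2$ and put $s=\mu_0/\beta$. By Theorem 1, each $B$ is Green and $\nu\ge0$. From $B\nu=\mu$ and $B^\top\kappa=\mathbf 1$, we obtain $\sum_i\nu_i\to s$ and $\sum_j\kappa_j\to1/\beta$.

Let $\mathcal E(\xi)=\sum_{i\ne j}c_{ij}\mu_j(\xi_i-\xi_j)^2$. We claim that its least eigenvalue on $\mathbf 1^\perp$ tends to infinity. Otherwise, along a subsequence, some unit vectors $\xi\perp\mathbf 1$ have bounded energy. Cut their sorted coordinates at the largest gap. This gives a nonempty proper set $J$ such that all rates between $J$ and $J^c$ are bounded, and so $L^\top\mathbf 1_J$ is bounded. The coordinates of $\mathbf 1_J=B^\top(L^\top\mathbf 1_J)$ then differ by $o(1)$, which is absurd.

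Choose a linear map $V:\mathbb R^{d-1}\to\mathbf 1^\perp$ with $\mathcal E(V\zeta)=|\zeta|^2$. By the claim, $\|V\|\to0$. In (7), substitute $\lambda_i=\mu_i(t+\xi_i)$ with $\xi=V\zeta$. For positive $p,q$, we have
$$p\log(p/q)=p-q+(p-q)^2/(2w)$$
for some $w$ between them. Hence, for fixed $t>0$ and $\zeta$,
$$F=(\text{a linear function of }t,\zeta)+st\log t+\frac{|\zeta|^2}{2t}+o(1).$$
Also $\prod_i\lambda_i^{-\nu_i}\to(\mu_0t)^{-s}$.

The remaining factor is $\det B\cdot D(\lambda)/\prod_i\lambda_i$. Since $D$ has nonnegative coefficients and bounded degree, replacing $\lambda$ by $t\mu$ changes this factor by a ratio $1+o(1)$. At $\lambda=t\mu$ we have $a=(t-1)\nu$, and the factor equals
$$\det\big(I-\operatorname{diag}(a_i/\lambda_i)B\big)\longrightarrow1-\frac{t-1}t=\frac1t .$$

By (L2), $t^{st-s-1}e^{|\zeta|^2/(2t)}$ is a Laplace function on $(0,\infty)\times\mathbb R^{d-1}$. Let $\sigma(dw_0,dw)$ be its measure. For each $t$, the $w$-marginal of $e^{tw_0}\sigma$ is $t^{st-s-1}$ times the Gaussian law $\mathcal N(0,I/t)$. Therefore
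$$\int_{|w|\le1}e^{tw_0}\,d\sigma\asymp t^{(d-1)/2-s-1}\qquad(t\downarrow0).$$
The left side is a nonzero Laplace function of $t$. By (L3), the exponent is nonpositive. □

### B. Continuous Feature Spaces

Let $E$ be a compact connected metric space with a finite measure $dx$ of full support. Ancestors form a Poisson process with intensity $\eta(x)\,dx$. An event at $x$ has children according to a Poisson process with intensity $h(y,x)\,dy$. A *Cox process* is a Poisson process with a random intensity measure.

**Theorem 3.** *Suppose that $\eta>0$ and $h\ge0$ are continuous and that the total number of events is almost surely finite. The event locations form a Cox process if and only if $h(y,x)=\alpha\,\eta(y)$ for a constant $\alpha\ge0$.*

*Proof.* If $h$ has this form, the total is a univariate Poisson mixture. Given the total, the locations are independent with density proportional to $\eta$. The process is therefore Cox.

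Conversely, let $\Lambda$ be a directing measure. The Janossy densities of the branching process are
$$e^{-\int\eta}\,W(x_1,\dots,x_n)\prod_ke^{-\int h(y,x_k)dy},$$
where $W$ is the forest sum with root weights $\eta$ and edge weights $h$. The Janossy measures of the Cox process are $\mathbb E[e^{-\Lambda(E)}\Lambda^{\otimes n}]$. Reweighting and rescaling as in Lemma 1 gives a random measure with the continuous moment densities $W$.

Fix finitely many points $x_i$, and average this measure over shrinking balls around them. The joint moments converge to $M(a)$, for $A_{ij}=h(x_i,x_j)$ and $\mu_i=\eta(x_i)$. A subsequential limit law has these moments. Thus every such finite system is representable.

Let $\Phi(y)=h(y,\cdot)/\eta(y)\in C(E)$, and suppose that $\Phi$ is not constant. Its image is connected and has more than one point, so it has no isolated points. By compactness, there are $x_n\to x_0$ such that the $\Phi(x_n)$ are distinct and nonzero and $\Phi(x_0)\ne0$. Apply Theorem 1(a) to $x_0$ together with a point at which $\Phi(x_0)$ is positive. This gives $h(x_0,x_0)>0$.

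Fix $d$ and consider $x_n,\dots,x_{n+d-1}$. Add finitely many points that distinguish their $\Phi$-values from each other and from zero. In the enlarged system these $d$ points lie in different classes, so their own matrix is nonsingular by (5). Letting $n\to\infty$, Lemma 5 gives $d\le3+2\eta(x_0)/h(x_0,x_0)$. This is false for large $d$.

Hence $h(y,x)=\eta(y)\varphi(x)$ for some function $\varphi$. If $\varphi(x)>0$, every two-point system containing $x$ has a single class, so its columns are equal. Thus $\varphi$ is constant. □

### C. Examples

All matrices below are assumed subcritical.

**Low-rank excitation.** If $A$ has rank $k$ and is replaceable for some $\mu>0$, then by Theorem 1(a) it has exactly $k$ distinct nonzero columns. A low-rank MHP can be replaced only if it is a block model.

**Product kernels.** The similarity between pairs in [5] is a product of a user kernel and an item kernel. Suppose that excitation follows such a similarity, so that $A=D_1(P\otimes Q)D_2$ with positive diagonal matrices $D_1,D_2$. If $P,Q\ge0$ are nonsingular and neither is diagonal, then $A$ is not replaceable for any $\mu>0$. Otherwise $A$ would be Green. Its principal submatrices show that $P^{-1}$ and $Q^{-1}$ would each have a negative off-diagonal entry. Their product would give a positive off-diagonal entry of $A^{-1}$.

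**Anchor neighborhoods.** Give each anchor $k$ a nonnegative weight vector $w_k$ on the $N$ streams, with each stream in at most $r$ supports. Let $G$ be the Laplacian of the graph with weights $\sum_kw_kw_k^\top$. For $0<\alpha<1$ and $\tau>0$, put
$$A=\alpha(I+\tau G)^{-1},\qquad\mu=\mu_0\mathbf 1 .$$
Then $A$ is Green, $r(A)\le r$, and $A^{-1}\mu=(\mu_0/\alpha)\mathbf 1$. By Theorem 1, the model is replaceable whenever $\mu_0\ge3\alpha r/2$, whatever the number of streams or anchors.

If the graph is connected, then $A\to(\alpha/N)\mathbf 1\mathbf 1^\top$ as $\tau\to\infty$. By Lemma 5, the model is not replaceable for large $\tau$ when $\mu_0<\alpha(N-3)/(2N)$. For bounded overlap $r$, the bound in Theorem 1(b) is therefore of the right order. For $r=1$ and large $N$, it is within a factor of about three.

## VII. Conclusions

At the level of total counts, the subcritical branching matrices that correlated parameters can imitate for some base intensities are exactly the Green matrices, up to splitting. Imitation at arbitrarily low rates further requires that each class trigger at most one other. For continuous kernels on compact connected spaces, only the one-class model survives.

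For three or more classes we have not determined the exact set of admissible base intensities. It lies in the cone $B\mathbb R_+^d$, and it contains a translate of that cone. It remains open whether the threshold $\frac32r(B)$ can be replaced by an absolute constant.

## References

[1] A. G. Hawkes, "Spectra of some self-exciting and mutually exciting point processes," *Biometrika*, vol. 58, pp. 83–90, 1971.

[2] K. Zhou, H. Zha, and L. Song, "Learning social infectivity in sparse low-rank networks using multi-dimensional Hawkes processes," in *Proc. AISTATS*, 2013.

[3] N. Du, Y. Wang, N. He, J. Sun, and L. Song, "Time-sensitive recommendation from recurrent user activities," in *Proc. NIPS*, 2015.

[4] E. C. Chi and T. G. Kolda, "On tensors, sparsity, and nonnegative factorizations," *SIAM J. Matrix Anal. Appl.*, vol. 33, pp. 1272–1299, 2012.

[5] J. Shang and M. Sun, "Local low-rank Hawkes processes for temporal user-item interactions," in *Proc. IEEE ICDM*, 2018.

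[6] H. Joe and R. Zhu, "Generalized Poisson distribution: the property of mixture of Poisson and comparison with negative binomial distribution," *Biometrical J.*, vol. 47, pp. 219–229, 2005.

[7] W. Feller, "On a general class of 'contagious' distributions," *Ann. Math. Statist.*, vol. 14, pp. 389–400, 1943.

[8] A. G. Pakes, "Lambert's W, infinite divisibility and Poisson mixtures," *J. Math. Anal. Appl.*, vol. 378, pp. 480–492, 2011.

[9] I. J. Good, "Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 367–380, 1960.

[10] G. Petrillo, "When is a Hawkes process a Cox process?" arXiv:2612.26908, 2026.

[11] J. Jung and K. Lee, "Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes," arXiv:2610.19428, 2026.

[12] J. Møller and G. L. Torrisi, "The pair correlation function of spatial Hawkes processes," *Statist. Probab. Lett.*, vol. 77, pp. 995–1003, 2007.

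[13] C. Dellacherie, S. Martínez, and J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[14] N. Eisenbaum and H. Kaspi, "A characterization of the infinitely divisible squared Gaussian processes," *Ann. Probab.*, vol. 34, pp. 728–742, 2006.

[15] S. G. Gindikin, "Invariant generalized functions in homogeneous domains," *Funct. Anal. Appl.*, vol. 9, pp. 50–52, 1975.

[16] V. M. Zolotarev, *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.

[17] A. G. Hawkes and D. Oakes, "A cluster process representation of a self-exciting process," *J. Appl. Probab.*, vol. 11, pp. 493–503, 1974.

[18] R. P. Boas, *Entire Functions*. Academic Press, 1954, Sec. 9.2.

[19] D. V. Widder, *The Laplace Transform*. Princeton University Press, 1941, Ch. II, Sec. 5.
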